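# Sharp Limits on Tracking-in-the-Loop Control of Surgical Manipulators under Lagging Lumped Error Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remote Center of Motion (RCM) surgical manipulators are often controlled through a visually tracked "lumped error" that absorbs the reading errors of their out-of-view joints. Joglekar et al. gave a stability guarantee for roll errors below 75°, with exact and instantaneous tracking. We determine how much error can be tolerated when the tracker may lag, for position regulation of the out-of-view chain under constant joint errors. Our lower bounds cover every deterministic controller, adaptive or not, that succeeds on an error-free robot whenever its tracker eventually becomes exact. Under pure roll error, iterated inverse kinematics follows the logistic map exactly. A tracker that merely pauses can force any such controller to follow this iteration, which makes the optimal roll error bound 60°. For simultaneous pitch, insertion and roll errors, we find the locally tolerable region up to its boundary and show that resolved-rate control attains it. Finally, suppose that the tracker is periodic and the controller must shrink its estimated error by a factor σ per period. The optimal local bound for pure roll error is then 2 arcsin((1+σ)/2).

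## I. INTRODUCTION

Autonomous surgical subtasks require a manipulator to place its tool accurately in the frame of an endoscopic camera. Cable-driven RCM manipulators make this difficult, because their joint readings are biased and the camera cannot see the first four joints. A common remedy is to track one rigid transform, the lumped error, that makes the erroneous kinematic chain agree with the image [2].

Joglekar, Liu, Richter and Yip [1] analyzed the stability of this architecture. On the da Vinci Research Kit (dVRK), their guarantee for resolved-rate (RR) control allows roll errors below 75°, with the other out-of-view errors restricted only by joint limits. They left the stability of inverse kinematics (IK) control open, and suggested that their bound may extend to other controllers.

Their analysis gives the controller the current lumped error at every instant. However, the lumped error changes as the robot moves, and a tracker learns of the change only through new images. Between detections, the robot acts on an old value. How much joint error can the best controller tolerate in this situation?

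We answer this question for position regulation under constant errors. Our lower bounds assume that the controller is *complete*, meaning that it reaches the estimated goal whenever the estimate stops changing. Our contributions are:

- An exact reduction of the IK iteration to the logistic map under pure roll error, and a noise-free tracker that defeats every complete controller just above 60°;
- The region of errors that are locally tolerable under arbitrary lag, exact up to its boundary, with a proof that RR control attains it;
- A convergence guarantee for large initial angles, whose condition on the errors is sharp when the pitch error is zero;
- The exact local tradeoff between speed and tolerable error for a periodic tracker, also for zero pitch error.

These results do not contradict [1]. They show that its bound depends on fast tracking, and that under arbitrary lag no complete controller enlarges its controller's region of tolerable errors, except possibly on the boundary.

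## II. RELATED WORKS

Cable effects can be calibrated offline [3] or absorbed into a tracked transform [2], [4]. The particle filter of [2] models this transform as a random walk, so its prediction does not follow the robot's motion. We are not aware of an earlier stability analysis of lumped error control that includes the resulting lag.

Other works study particular control laws. They give sufficient conditions for convergence with approximate IK [5], calibration error [6] or sampled images [7], and they benchmark RCM controllers [8]. Our lower bounds instead apply to a whole class of controllers.

Several of our ideas have classical sources. Feeding back the mismatch between plant and model is internal model control [9]. The condition $b<2\cos\phi$ on a gain $b$ and phase error $\phi$, which gives 60° at unit gain, is familiar for linear inversion-based iterative learning control [10]. Spectral and nested-set conditions for iterations with stale data are due to Chazan and Miranker [11] and Bertsekas [12]. Our Lemma 1 is in that tradition.

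The logistic recursion below also appears in group theory. Traces of iterated commutators satisfy $s\mapsto s^2-st^2+2t^2-2$ [13, Eq. (3.3)], which becomes our recursion under $s=2-\lambda\xi$ and $t^2=4-\lambda$. We show that it governs IK control and that a tracker can impose it on other controllers.

## III. BACKGROUND

### A. Lumped Error Tracking

The out-of-view joints are yaw $q_1$, pitch $q_2$, insertion $q_3$ and roll $q_4$. With the origin at the RCM, the pose $\mathbf F(\mathbf q)$ of link 4 has rotation and position

$$\mathbf R(\mathbf q)=\mathbf R_x(q_1)\mathbf R_y(q_2)\mathbf R_z(q_4),\qquad \mathbf p=q_3\mathbf R(\mathbf q)\hat{\mathbf z}.$$

This chain has the body Jacobian used in [1]. We call $\mathbf p$ the tip.

The readings $\tilde{\mathbf q}$ satisfy $\mathbf q=\tilde{\mathbf q}+\mathbf e$, where $|e_4|\le180^\circ$. They define a nominal shaft direction $\mathbf u=\mathbf R(\tilde{\mathbf q})\hat{\mathbf z}$ and a nominal tip $\mathbf x=\tilde q_3\mathbf u$. The controller moves $\mathbf x$ in an open convex workspace $X\subset\{\mathbf x\cdot\hat{\mathbf z}>0\}$, on which $q_3>0$ and $|q_2|<90^\circ$.

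Let $\mathbf B$ be the unknown base-to-camera transform. It absorbs $e_1$, so we set $e_1=0$. The base transform corrected by the lumped error is

$$\mathbf L(\mathbf x)=\mathbf B\,\mathbf F(\tilde{\mathbf q}+\mathbf e)\,\mathbf F(\tilde{\mathbf q})^{-1}.$$

Write $\mathbf R_{\mathbf u}(\phi)$ for the rotation by $\phi$ about $\mathbf u$, and let $\mathbf P=\mathbf R_x(\tilde q_1)\mathbf R_y(e_2)\mathbf R_x(\tilde q_1)^\top$. Then $\mathbf R(\mathbf q)\mathbf R(\tilde{\mathbf q})^\top=\mathbf P\mathbf R_{\mathbf u}(e_4)$, so $\mathbf L$ acts on a point $\mathbf v$ by

$$\mathbf L(\mathbf x)\mathbf v=\mathbf B\big(\mathbf P\mathbf R_{\mathbf u}(e_4)(\mathbf v+e_3\mathbf u)\big).\tag{1}$$

In particular, $\mathbf L$ depends on the readings only through $\mathbf u$.

### B. Inverse Kinematics and Resolved-Rate Control

The goal is a known point $\mathbf g=\mathbf L(\mathbf x^*)\mathbf x^*$ in the camera frame, where $\mathbf x^*\in X$ is unknown. Stars denote values at the goal. We write $\theta(\mathbf x)$ for the angle between $\mathbf x$ and $\mathbf u^*$, and define

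$$\ell=\tilde q_3^*,\qquad b=\frac{q_3^*}{\tilde q_3^*},\qquad a=b\,\frac{\cos q_2^*}{\cos\tilde q_2^*},\qquad c=\sqrt{1-2b\cos e_4+b^2}.$$

Solving the position IK problem with the lumped error observed at $\mathbf x$ gives the *IK map*

$$\Phi(\mathbf x)=\mathbf L(\mathbf x)^{-1}\mathbf g=\ell\Big(b\,\mathbf R_{\mathbf u}(-e_4)\mathbf P^\top\mathbf P^*\mathbf u^*+(1-b)\mathbf u\Big).\tag{2}$$

Its only fixed point in $X$ is $\mathbf x^*$, because a fixed point places the true tip at the goal.

In practice, the controller receives an estimate $\hat{\mathbf L}(t)$, which defines a *target* $\mathbf y(t)=\hat{\mathbf L}(t)^{-1}\mathbf g$. The three translational rows of the RR law of [1] are exactly

$$\dot{\mathbf x}=\alpha(\mathbf y-\mathbf x),\qquad\alpha>0.\tag{3}$$

The yaw-roll coupling neglected in [1] does not enter these rows.

## IV. METHODS

A *controller* is any deterministic causal rule that produces a continuous path $\mathbf x(t)\in X$ from $\mathbf x(0)$, $\mathbf g$ and the history of $\hat{\mathbf L}$. It may be nonlinear and time-varying, with unlimited memory. We use the following assumptions.

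- **Assumption 1:** The quantities $\mathbf e$, $\mathbf B$ and $\mathbf g$ are constant.
- **Assumption 2 (admissible tracker):** The estimate is piecewise continuous. There are functions $0\le s_0(t)\le t$ and $\eta(t)$, with $s_0(t)\to\infty$ and $\eta(t)\to0$, such that
$$\operatorname{dist}\big(\mathbf y(t),\ \operatorname{conv}\{\Phi(\mathbf x(s)):s_0(t)\le s\le t\}\big)\le\eta(t).$$
We call $\sup_t\eta(t)$ the *noise level*.
- **Assumption 3 (complete controller):** If the estimate is constant from some time on, with target $\mathbf y\in X$, then $\mathbf x(t)\to\mathbf y$.

Appendix E explains these assumptions. Law (3) is complete if we let it pause while its target is outside $X$.

The simplest admissible tracker is a *hold tracker*. It reports the exact value $\mathbf L(\mathbf x(t_k))$ throughout $[t_k,t_{k+1})$, for some times $0=t_0<t_1<\cdots$ tending to infinity.

### A. Pure Roll Error

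**Claim 1.** *Let $e_2=e_3=0$, and set $\lambda=4\sin^2(e_4/2)$ and $\xi=\sin^2(\theta/2)$.*

*(a) The IK map satisfies*

$$\xi(\Phi(\mathbf x))=\lambda\,\xi(\mathbf x)\big(1-\xi(\mathbf x)\big).\tag{4}$$

*(b) Let $60^\circ<|e_4|<90^\circ$ and $\xi_\infty=1-1/\lambda$. Suppose that $X$ contains the cap $\{\|\mathbf x\|=\ell,\ \xi(\mathbf x)\le\xi_\infty\}$. For every complete controller and every start with $0<\xi(\mathbf x(0))\le\xi_\infty$, there is a hold tracker for which*

$$\|\mathbf x(t_k)-\mathbf x^*\|\longrightarrow2\ell\sqrt{1-1/\lambda}.\tag{5}$$

The proof is in Appendix A. Equation (4) is the logistic map [14], whose fixed point at zero loses stability at $\lambda=1$, or $|e_4|=60^\circ$. The idea behind (b) is that the tracker can wait until the controller has nearly reached its target. The controller then performs one IK step per update, whatever its design.

### B. Simultaneous Joint Errors

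We say that a controller *tolerates* $\mathbf e$ at $\mathbf x^*$ if there is a $\delta>0$ with the following property: $\mathbf x(t)\to\mathbf x^*$ from every start within $\delta$ of $\mathbf x^*$, under every admissible tracker of noise level at most $\delta$.

**Claim 2.** *Consider the condition*

$$ab<(a+b)\cos e_4<2+\frac{ab}{2}.\tag{6}$$

*(a) If (6) holds, RR control tolerates $\mathbf e$ at $\mathbf x^*$ for every gain $\alpha>0$.*

*(b) If either inequality is strictly reversed, no complete controller tolerates $\mathbf e$ at $\mathbf x^*$. In fact, from every start there are admissible trackers of arbitrarily small noise level that prevent convergence.*

**Corollary.** *Fix a pitch limit $0<\bar q<90^\circ$ and $\kappa>0$. Consider all goals and errors with $|q_2^*|,|\tilde q_2^*|<\bar q$ and $b\le\kappa$. If $\kappa<2\cos\bar q$, the optimal roll error bound is*

$$\tau=\arccos\frac{\kappa}{1+\cos\bar q}.\tag{7}$$

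*That is, RR control tolerates all these cases when $|e_4|<\tau$, while for each $|e_4|>\tau$ some case defeats every complete controller. If $\kappa>2\cos\bar q$, some case defeats every complete controller even with $e_4=0$.*

Both statements are proved in Appendix B. Part (a) is local, so we also give a guarantee for large motions. For $0<\theta_0<90^\circ$ and $0<d_0<d_1$, define the truncated cone

$$Z=\{\mathbf x:\ \theta(\mathbf x)\le\theta_0,\ \ d_0\le\mathbf x\cdot\mathbf u^*\le d_1\}.$$

**Claim 3.** *Suppose that $Z\subset X$, and that $|\tilde q_2|\le\bar q<90^\circ$ and $d_0<\Phi(\mathbf x)\cdot\mathbf u^*<d_1$ on $Z$. If*

$$c+\frac{2b\,|\sin(e_2/2)|}{\cos\bar q\,\cos(\theta_0/2)}<1,\tag{8}$$

*then RR control stays in $Z$ and converges from every start in $Z$, under every admissible tracker of sufficiently small noise level.*

The proof is in Appendix C. The hypothesis on $d_0,d_1$ asks that the insertion range contain the targets. When $e_2=0$, both (6) and (8) reduce to $b<2\cos e_4$, so large motions require no additional restriction on the errors.

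### C. Periodic Tracking

The trackers in Claims 1 and 2 may pause for longer and longer. We now fix a hold tracker with known period $H$, and write $\mathbf x_k=\mathbf x(kH)$ and $\mathbf y_k=\mathbf y(kH)$. For $0<\sigma<1$, a controller is *σ-fast* if, for every sequence of estimates,

$$\|\mathbf x_{k+1}-\mathbf y_k\|\le\sigma\|\mathbf x_k-\mathbf y_k\|\quad\text{whenever }\mathbf y_k\in X.\tag{9}$$

This is a quantitative form of Assumption 3.

**Claim 4.** *Let $e_2=0$.*

*(a) If $c>1+\sigma b$, the goal is Lyapunov unstable under every σ-fast controller.*

*(b) One σ-fast controller, which knows neither $e_3$, $e_4$ nor $\mathbf B$, makes the goal locally asymptotically stable whenever $c<1+\sigma b$.*

*In particular, the optimal bound for pure roll error is*

$$\tau_{\rm opt}(\sigma)=2\arcsin\frac{1+\sigma}{2}.\tag{10}$$

The proof is in Appendix D. For comparison, RR control is σ-fast with $\sigma=\exp(-\alpha H)$, and its local bound for pure roll error is

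$$\tau_{\rm RR}(\sigma)=\arccos\frac{1-\sigma}{2}.\tag{11}$$

## V. CASE STUDY & RESULTS

We evaluate these formulas for the dVRK, taking $\bar q=53^\circ$. All values come from the closed forms above. We report no simulations or hardware trials.

### A. Tracker Rate

The simulations in [1] use a gain of $1/6$. If each control step removes this fraction of the estimated error and the tracker updates every $n$ steps, then $\sigma=(5/6)^n$.

**TABLE I: Local bounds for pure roll error**

| Control steps per update | 1 | 5 | 10 | 20 | ∞ |
|---|---|---|---|---|---|
| RR control (11) | 85.2° | 72.6° | 65.2° | 60.9° | 60° |
| Best σ-fast controller (10) | 132.9° | 89.0° | 71.0° | 61.7° | 60° |

At five steps per update, RR control no longer meets the 75° bound. At ten, no equally fast controller does.

### B. Arbitrary Lag

The error grows quickly above the threshold. For a central goal at 100 mm insertion, (5) gives a limiting tip error of 34 mm at $e_4=61^\circ$ and 73 mm at $e_4=65^\circ$. In the latter case the shaft tilts by 43°, which is within the pitch limit.

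If the pitch error is restricted only by joint limits, as in [1], then (7) gives 51.4° for $\kappa=1$ and 46.6° for $\kappa=1.1$. No roll error bound suffices once $\kappa>2\cos53^\circ\approx1.204$.

Moderate errors remain safe. Condition (8) holds for $\theta_0\le45^\circ$ whenever $|e_2|\le5^\circ$, $0.9\le b\le1.1$ and $|e_4|\le45^\circ$. This leaves a wide margin over the typical roll error of about 10° quoted in [1].

Formula (7) also gives a way to change the model and recover the 75° bound. Adding a constant to the insertion reading, in both the tracker and the controller, lowers $b$. If the reading is at least 2.5 times the true depth, then $\kappa=0.4$ and $\tau\approx75.5^\circ$, locally and under arbitrary lag. The price is slower lateral convergence.

## VI. DISCUSSION & CONCLUSION

Under arbitrary tracker lag, the IK iteration decides which joint errors can be tolerated. If its linearization has spectral radius below one, RR control converges locally. If the spectral radius exceeds one, a tracker can make any complete controller fail.

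The lower bounds are worst-case statements about the lumped error interface. A design can avoid them by bounding the lag, as Claim 4 quantifies, or by changing the tracker's model. It can also give up completeness, for example by trusting its own calibration over a settled estimate. That choice forfeits guaranteed recovery from some tracker faults on an error-free robot.

Our analysis covers the position of link 4 under constant errors. We do not decide the boundary cases of (6), and we do not treat the in-view wrist. For nonzero pitch error, (8) is only sufficient, and the periodic tradeoff remains open.

## APPENDIX

### A. Proof of Claim 1

(a) Here $b=1$ and $\mathbf P=\mathbf I$, so $\Phi(\mathbf x)=\ell\,\mathbf R_{\mathbf u}(-e_4)\mathbf u^*$. The rotation moves $\mathbf u^*$ through an angle $|e_4|$ on a circle of radius $\sin\theta$. Writing $\theta^+=\theta(\Phi(\mathbf x))$, the resulting chord has length

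$$2\sin(\theta^+/2)=2\sin(|e_4|/2)\sin\theta.$$

Squaring and using $\sin^2\theta=4\xi(1-\xi)$ gives (4).

(b) Let $f(\xi)=\lambda\xi(1-\xi)$ and $\xi_k=\xi(\mathbf x(t_k))$. Since $1<\lambda<2$, we have $0<\xi_\infty<1/2$. Choose $\xi_+\in(\xi_\infty,1/2)$ such that $X$ still contains the cap with $\xi\le\xi_+$. Set $J=[\xi_0/2,\xi_+]$.

The map $f$ is increasing on $J$ and moves both endpoints inward, so $f(J)$ lies in the interior of $J$. Moreover,

$$f(\xi)-\xi_\infty=(1-\lambda\xi)(\xi-\xi_\infty),$$

and $0<1-\lambda\xi\le\gamma:=1-\lambda\xi_0/2<1$ on $J$.

We choose the update times inductively. Suppose that $\xi_k\in J$. By (a), the target $\mathbf y=\Phi(\mathbf x(t_k))$ lies in $X$, and $\xi(\mathbf y)=f(\xi_k)$ is interior to $J$. If this estimate were held forever, completeness would give $\mathbf x(t)\to\mathbf y$. Hence there is a time $t_{k+1}\ge t_k+1$ at which

$$\xi_{k+1}\in J,\qquad|\xi_{k+1}-f(\xi_k)|\le2^{-k},\qquad\big|\|\mathbf x(t_{k+1})\|-\ell\big|\le2^{-k}\ell.$$

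By causality, updating at that time does not change the earlier motion.

Thus $|\xi_{k+1}-\xi_\infty|\le\gamma|\xi_k-\xi_\infty|+2^{-k}$, so $\xi_k\to\xi_\infty$. Also $\|\mathbf x(t_k)\|\to\ell$. A point of norm $\ell$ is at distance $2\ell\sqrt\xi$ from $\mathbf x^*$, which proves (5). ∎

### B. Proof of Claim 2 and the Corollary

**Lemma 1.** *Let $Z\subset X$ be any compact convex set that contains $\mathbf x^*$ and that $\Phi$ maps into its interior. Let $V:Z\to[0,\infty)$ be continuous, with convex sublevel sets and $V(\mathbf x^*)=0$. Suppose that $V(\Phi(\mathbf x))<V(\mathbf x)$ where $V(\mathbf x)>0$, and that $\Phi(\mathbf x)=\mathbf x^*$ where $V(\mathbf x)=0$.*

*Then every solution of (3) starting in $Z$ stays in $Z$ and converges to $\mathbf x^*$, under any admissible tracker of noise level at most $\operatorname{dist}(\Phi(Z),\partial Z)$.*

**Proof:** By (3), the tip is a weighted average of its start and its past targets:

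$$\mathbf x(t)=\exp(-\alpha t)\,\mathbf x(0)+\int_0^t\alpha\exp(-\alpha(t-s))\,\mathbf y(s)\,ds.\tag{12}$$

Let $\Lambda$ be a Lipschitz constant for $\Phi$ on a neighborhood of $Z$, and let $d(t)=\max_{s\le t}\operatorname{dist}(\mathbf x(s),Z)$. While the path remains in that neighborhood, Assumption 2, the noise bound and convexity give $\operatorname{dist}(\mathbf y(t),Z)\le\Lambda d(t)$. Then (12) gives $d(t)\le\alpha\Lambda\int_0^td(s)\,ds$. Grönwall's inequality yields $d\equiv0$.

Let $\Omega\subset Z$ be the compact set of limit points of $\mathbf x(t)$, and let $K=\operatorname{conv}\Phi(\Omega)$. Since $s_0(t)\to\infty$ and $\eta(t)\to0$, we have $\operatorname{dist}(\mathbf y(t),K)\to0$. By (12), $\Omega\subset K$. Convexity of the sublevel sets now gives

$$\max_\Omega V\le\max_\Omega V\circ\Phi.$$

If the left side were positive, the hypotheses would make the right side strictly smaller. Hence $V=0$ on $\Omega$, so $\Omega\subset K=\{\mathbf x^*\}$. ∎

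**Linearization.** The definition of $\mathbf L$ gives

$$\Phi(\mathbf x)=\mathbf x+\mathbf R_{\mathbf u}(-e_4)\mathbf P^\top(\mathbf p^*-\mathbf p).$$

Let $\mathbf t_1,\mathbf t_2$ be the unit vectors along the yaw and pitch coordinate lines at $\mathbf x^*$. At the goal,

$$d\mathbf x=\tilde q_3^*\cos\tilde q_2^*\,\mathbf t_1\,dq_1+\tilde q_3^*\,\mathbf t_2\,dq_2+\mathbf u^*dq_3,$$

$$\mathbf P^{*\top}d\mathbf p=q_3^*\cos q_2^*\,\mathbf t_1\,dq_1+q_3^*\,\mathbf t_2\,dq_2+\mathbf u^*dq_3.$$

In the orthonormal basis $(\mathbf t_1,\mathbf t_2,\mathbf u^*)$, it follows that

$$D\Phi(\mathbf x^*)=\mathbf I-\mathbf R_{\mathbf u^*}(-e_4)\operatorname{diag}(a,b,1).\tag{13}$$

The axial eigenvalue is zero. The lateral $2\times2$ block has trace and determinant

$$T=2-(a+b)\cos e_4,\qquad D=1-(a+b)\cos e_4+ab.$$

Its eigenvalues lie in the open unit disk exactly when $D<1$ and $1\pm T+D>0$. They lie in the closed disk exactly when the corresponding weak inequalities hold. Here $1-T+D=ab>0$, and the other two inequalities are (6). Thus the spectral radius $\rho$ of (13) satisfies $\rho<1$ in case (a) and $\rho>1$ in case (b).

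**Proof of (a):** Choose a norm in which (13) has operator norm below one. Apply Lemma 1 with $V$ the distance to $\mathbf x^*$ in this norm and $Z$ a small closed ball about $\mathbf x^*$.

**Proof of (b):** A fixed point of a smooth map is Lyapunov unstable if the derivative there has spectral radius above one [15]. Hence there is an $r>0$ for which finite orbits $\mathbf o_0,\dots,\mathbf o_n$ of $\Phi$ start arbitrarily close to $\mathbf x^*$ and first leave its open $r$-ball at $\mathbf o_n$. Shrink $r$ so that this ball and its image lie in $X$. All points of these orbits then lie in $X$.

Fix a complete controller, a start, and $0<\delta<r/2$. For $j=1,2,\dots$, choose $r_j\in(0,r)$ such that the image under $\Phi$ of the $r_j$-ball about $\mathbf x^*$ has diameter at most $\delta/j$. Round $j$ of the tracker proceeds as follows.

1. Act as a hold tracker with unit period until an update time finds $\|\mathbf x-\mathbf x^*\|<r_j$. At that time, select one of the orbits above with $\|\mathbf o_0-\mathbf x^*\|<r_j$.
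2. For $i=0,\dots,n-1$, report $\mathbf L(\mathbf o_i)$, whose target is $\mathbf o_{i+1}$. Hold it for at least one time unit, and until both $\|\mathbf x-\mathbf o_{i+1}\|$ and $\|\Phi(\mathbf x)-\Phi(\mathbf o_{i+1})\|$ are at most $\delta/j$.

Each wait in step 2 is finite by completeness. Every report in round $j$ has a target within $\delta/j$ of $\Phi(\mathbf x)$ at the time of the report. The tracker is therefore admissible with noise level at most $\delta$. This remains true if some step 1 never ends, since all later reports are then exact.

If some step 1 never ends, $\mathbf x(t)$ does not converge to $\mathbf x^*$. Otherwise there are infinitely many rounds, and each ends with $\|\mathbf x-\mathbf x^*\|\ge r/2$. ∎

**Proof of the Corollary:** The ratio $b/a$ ranges over $(\cos\bar q,1/\cos\bar q)$. The first inequality in (6) reads

$$\cos e_4>\frac{b}{1+b/a},$$

and the supremum of its right side is $\kappa/(1+\cos\bar q)$. The second inequality reads

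$$(2-a)(2-b)+2(a+b)(1-\cos e_4)>0.$$

If $\kappa<2\cos\bar q$, then $a,b<2$ and the second inequality always holds, which gives (7). If $\kappa>2\cos\bar q$, we can choose $b<2<a$. The second inequality is then strictly reversed at $e_4=0$. ∎

### C. Proof of Claim 3

We apply Lemma 1 with $V=\theta$. Its sublevel sets in $Z$ are convex because $\theta_0<90^\circ$. By (2), $\theta(\mathbf x)=0$ implies $\Phi(\mathbf x)=\mathbf x^*$. It suffices to show that $\Phi$ strictly decreases $\theta$ when $0<\theta\le\theta_0$, since the depth hypothesis then puts $\Phi(Z)$ in the interior of $Z$.

Fix such an $\mathbf x$, and write $C=\cos\theta(\mathbf x)$ and $S=\sin\theta(\mathbf x)$. For a vector $\mathbf w$ with component $\mathbf w_\perp$ orthogonal to $\mathbf u^*$, define

$$m(\mathbf w)=S\,(\mathbf w\cdot\mathbf u^*)-C\,\|\mathbf w_\perp\|.$$

This function is 1-Lipschitz. It equals $\|\mathbf w\|\sin(\theta(\mathbf x)-\theta(\mathbf w))$ for $\mathbf w\ne\mathbf 0$, so we must show that $m(\Phi(\mathbf x)/\ell)>0$.

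**Roll and insertion.** Consider first

$$\mathbf w_0=b\,\mathbf R_{\mathbf u}(-e_4)\mathbf u^*+(1-b)\mathbf u.$$

Write $\mathbf u^*=C\mathbf u+S\mathbf t$, where $\mathbf t$ is a unit vector orthogonal to $\mathbf u$. Let $A=1-b+bC(1-\cos e_4)$. In the orthonormal basis $(\mathbf u^*,\ S\mathbf u-C\mathbf t,\ \mathbf u\times\mathbf t)$,

$$\mathbf w_0=(CA+b\cos e_4,\ \ SA,\ \ -Sb\sin e_4).$$

Therefore $m(\mathbf w_0)=S\,(b\cos e_4-\psi(C))$, where

$$\psi(C)=C\Big(\sqrt{A^2+b^2\sin^2e_4}-A\Big).$$

We show that $\psi$ is nondecreasing on $(0,1]$. If $e_4=0$, then $\psi(C)=2C\max(b-1,0)$. Otherwise, $c<1$ implies $0<|e_4|<90^\circ$, and

$$\frac{\psi'(C)}{\psi(C)}=\frac1C-\frac{b(1-\cos e_4)}{\sqrt{A^2+b^2\sin^2e_4}}\ge1-\tan\frac{|e_4|}{2}>0.$$

Since $\psi(1)=c-1+b\cos e_4$, we obtain

$$m(\mathbf w_0)\ge(1-c)S.\tag{14}$$

**Pitch.** Let $\Delta=\tilde q_1-\tilde q_1^*$. The matrices $\mathbf P$ and $\mathbf P^*$ are rotations by $e_2$ about axes separated by the angle $|\Delta|$. Their unit quaternions are at distance $2|\sin(e_2/2)\sin(\Delta/2)|$. Rotations differ in operator norm by at most twice their quaternion distance, so (2) gives

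$$\|\Phi(\mathbf x)/\ell-\mathbf w_0\|\le4b\,|\sin(e_2/2)\sin(\Delta/2)|.$$

The haversine formula gives $\sin^2(\theta/2)\ge\cos\tilde q_2\cos\tilde q_2^*\sin^2(\Delta/2)$. Hence

$$|\sin(\Delta/2)|\le\frac{\sin(\theta/2)}{\cos\bar q}\le\frac{S}{2\cos\bar q\,\cos(\theta_0/2)}.$$

Combining these bounds with (14) and (8) yields

$$m(\Phi(\mathbf x)/\ell)\ge S\left(1-c-\frac{2b\,|\sin(e_2/2)|}{\cos\bar q\,\cos(\theta_0/2)}\right)>0.\qquad∎$$

### D. Proof of Claim 4

Write $\mathbf x-\mathbf x^*=(\zeta,h)$, where $\zeta\in\mathbb C$ is the component orthogonal to $\mathbf u^*$ and $h\in\mathbb R$ is the axial component. Let $\varepsilon=\|\mathbf x-\mathbf x^*\|$ and $\mu=b\exp(-ie_4)$, so that $c=|1-\mu|$. Since $a=b$, (13) gives

$$\Phi(\mathbf x)-\mathbf x^*=((1-\mu)\zeta,\,0)+O(\varepsilon^2),\qquad\mathbf x-\Phi(\mathbf x)=(\mu\zeta,\,h)+O(\varepsilon^2).\tag{15}$$

(a) Near the goal, the target lies in $X$. By (9) and (15), the next sample has coordinates $((1-\mu)\zeta+w,\ h^+)$, where

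$$|w|^2+(h^+)^2\le\sigma^2(b^2|\zeta|^2+h^2)+O(\varepsilon^3).$$

The remainder bound is independent of the controller.

A controller could build up axial error to gain more lateral freedom later. To account for this, we use the indefinite function

$$W=|\zeta|^2-\nu h^2,\qquad\nu=\frac{c}{\sigma b}-1>0.$$

Its next value satisfies

$$\begin{aligned}W^+&\ge(c|\zeta|-|w|)^2+\nu|w|^2-\nu\sigma^2(b^2|\zeta|^2+h^2)-O(\varepsilon^3)\\&\ge(c-\sigma b)^2|\zeta|^2-\nu\sigma^2h^2-O(\varepsilon^3).\end{aligned}$$

The second line uses $(c|\zeta|-|w|)^2+\nu|w|^2\ge\frac{\nu}{1+\nu}c^2|\zeta|^2$.

Choose $1<\gamma<(c-\sigma b)^2$. Then $W^+-\gamma W$ is bounded below by a positive definite quadratic form minus $O(\varepsilon^3)$. Thus $W^+\ge\gamma W$ in a fixed ball about $\mathbf x^*$. Every trajectory starting there with $W>0$ must leave the ball, and such starts lie arbitrarily close to $\mathbf x^*$.

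(b) The controller moves along straight segments and stays still whenever $\mathbf y_k\notin X$. It first moves to $\mathbf x_1=\mathbf y_0$.

If the shaft directions $\mathbf u_0$ and $\mathbf u_1$ differ, it calibrates from the first two estimates. With exact estimates and $e_2=0$, (1) gives

$$\hat{\mathbf L}(H)^{-1}\hat{\mathbf L}(0)\,\mathbf v=\mathbf R_{\mathbf u_1}(-e_4)\big(\mathbf R_{\mathbf u_0}(e_4)\mathbf v+e_3(\mathbf u_0-\mathbf u_1)\big).$$

The rotational part sends $\mathbf u_0$ to $\mathbf R_{\mathbf u_1}(-e_4)\mathbf u_0$. This determines $e_4$, because distinct directions in $X$ are not collinear. The translational part then determines $e_3$. Finally, $\hat{\mathbf L}(0)$ determines $\mathbf B$, and $\mathbf B^{-1}\mathbf g=(\ell+e_3)\mathbf u^*$ determines $\mathbf x^*$.

Call the computed point $\hat{\mathbf x}$. For $k\ge1$, the controller chooses $\mathbf x_{k+1}$ on the segment from $\mathbf y_k$ to $\hat{\mathbf x}$, at distance

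$$\min\{\sigma\|\mathbf x_k-\mathbf y_k\|,\ \|\hat{\mathbf x}-\mathbf y_k\|\}$$

from $\mathbf y_k$. If calibration yields no point of $X$, it chooses $\mathbf x_{k+1}=\mathbf y_k$. This rule stays in $X$ and satisfies (9) for every sequence of estimates.

Now run it with the exact periodic tracker, starting near $\mathbf x^*$. The first step multiplies the error by a bounded factor. If $\mathbf u_1=\mathbf u_0$, then $\Phi(\mathbf x_1)=\Phi(\mathbf x_0)=\mathbf x_1$, so the tip is at the goal and stays there. Otherwise $\hat{\mathbf x}=\mathbf x^*$, and for $k\ge1$ equation (15) gives

$$\begin{aligned}\varepsilon_{k+1}&=\max\{0,\ \|\mathbf y_k-\mathbf x^*\|-\sigma\|\mathbf x_k-\mathbf y_k\|\}\\&\le\max\{0,\ c-\sigma b\}\,\varepsilon_k+O(\varepsilon_k^2).\end{aligned}$$

Since $c-\sigma b<1$, this proves local asymptotic stability.

For pure roll error, $b=1$ and $c=2\sin(|e_4|/2)$, which gives (10). Under RR control, $\mathbf x_{k+1}=\sigma\mathbf x_k+(1-\sigma)\Phi(\mathbf x_k)$. Its linearization has eigenvalues $\sigma$ and $1-(1-\sigma)\exp(\pm ie_4)$, which gives (11). ∎

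### E. Explanation of Assumptions

**Assumption 1:** This is the constant-bias setting of [1]. The lower bounds also apply to any model that includes constant errors as a special case.

**Assumption 2:** The tracker may delay, hold or average past targets, provided that it eventually discards old data and its noise vanishes. Each image is paired with the joint readings from the time it was taken. This idealizes a tracker that predicts a constant lumped error. We do not claim that the particle filter of [2] satisfies it exactly.

**Assumption 3:** Consider an estimate that equals $\hat{\mathbf L}$ from some time on, with target in $X$. It is consistent with a robot that has $\mathbf e=\mathbf 0$ and $\mathbf B=\hat{\mathbf L}$, whose tracker becomes exact after a transient. On that robot, the goal is reached at $\hat{\mathbf L}^{-1}\mathbf g$. Thus any controller that always succeeds on an error-free robot with an eventually exact tracker is complete. Condition (9) asks that this recovery also occur at a prescribed rate.

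## REFERENCES

[1] N. Joglekar, F. Liu, F. Richter, and M. C. Yip, "Stable tracking-in-the-loop control of cable-driven surgical manipulators under erroneous kinematic chains," arXiv:2507.05663, 2025.

[2] F. Richter, J. Lu, R. K. Orosco, and M. C. Yip, "Robotic tool tracking under partially visible kinematic chain: A unified approach," *IEEE Transactions on Robotics*, vol. 38, no. 3, pp. 1653–1670, 2021.

[3] M. Hwang et al., "Efficiently calibrating cable-driven surgical robots with RGBD fiducial sensing and recurrent neural networks," *IEEE Robotics and Automation Letters*, vol. 5, no. 4, pp. 5937–5944, 2020.

[4] A. Reiter, P. K. Allen, and T. Zhao, "Appearance learning for 3D tracking of robotic surgical tools," *International Journal of Robotics Research*, vol. 33, no. 2, pp. 342–356, 2014.

[5] M. Shoham and Y. Koren, "Motion control algorithms for sensor-equipped robots," *Journal of Dynamic Systems, Measurement, and Control*, vol. 110, 1988.

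[6] A. H. Abdul Hafez, "Convergence of hybrid visual servoing as a gradient flow: Weight thresholds and certified regions of attraction," arXiv:2611.39273, 2026.

[7] "Keeping features in view: Interval-certified visibility and convergence of hybrid visual servoing under sampled-data control," arXiv:2612.17563, 2026.

[8] J. Zhang and M. Li, "A unified benchmark for RCM-constrained visual servoing: Modeling-controller interaction and robustness analysis in laparoscopic robots," arXiv:2607.00030, 2026.

[9] C. E. Garcia and M. Morari, "Internal model control. 1. A unifying review and some new results," *Industrial & Engineering Chemistry Process Design and Development*, vol. 21, 1982.

[10] S. Tien, Q. Zou, and S. Devasia, "Iterative control of dynamics-coupling-caused errors in piezoscanners during high-speed AFM operation," *IEEE Transactions on Control Systems Technology*, vol. 13, no. 6, 2005.

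[11] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

[12] D. P. Bertsekas, "Distributed asynchronous computation of fixed points," *Mathematical Programming*, vol. 27, pp. 107–120, 1983.

[13] T. Bandman, S. Garion, and F. Grunewald, "On the surjectivity of Engel words on PSL(2,q)," *Groups, Geometry, and Dynamics*, vol. 6, 2012; arXiv:1008.1397.

[14] R. M. May, "Simple mathematical models with very complicated dynamics," *Nature*, vol. 261, pp. 459–467, 1976.

[15] J. P. LaSalle, *The Stability and Control of Discrete Processes*. Springer, 1986.
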